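# Multiple Access Wiretap Channel with Tapped Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple access wiretap channel (MAC-WT), noiseless feedback lets the transmitters cooperate and supplies them with a secret key. We ask what remains if the eavesdropper can read the feedback in a fraction $\alpha$ of the time slots, chosen before the transmission. For finite, physically degraded channels we give an inner bound under strong secrecy. We prove that it is the secrecy capacity region for a class of main channels containing the Willems class. A single transmitter loses the tapped slots completely: its capacity is $1-\alpha$ times the Ahlswede–Cai capacity. Two transmitters need not lose them. Suppose that the main channel is in the class, that its noise entropy $h$ does not depend on the inputs, and that the eavesdropper has only her taps. Then a sum-optimal code raises its information rate along a staircase with steps of width $\alpha$ and height $h$, up to a cap. The secrecy sum capacity lies between $1-\alpha$ and $1-\alpha/2$ times the feedback sum capacity, and both constants are sharp. In particular, on some channels more than half of the capacity survives an eavesdropper who reads 99% of the receiver's outputs.

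**Index Terms.** Multiple-access wiretap channel, noiseless feedback, wiretap channel II, secrecy capacity region.

## I. Introduction

In Wyner's wiretap channel [1], the eavesdropper's observation is produced by a memoryless channel. Ozarow and Wyner [2] let her instead choose a fraction $\alpha$ of the transmitted symbols, and found that chosen positions do no more harm than random ones. Goldfeld, Cuff and Permuter [3] proved the same for noisy main channels. Nafea and Yener combined chosen taps with a noisy observation [4] and gave inner bounds for two transmitters [5]. Taps on the receiver's output were studied in [6]. None of these models has feedback.

Feedback has two known uses. First, it carries a key. Ahlswede and Cai [7] showed that the degraded wiretap channel with secure noiseless feedback has secrecy capacity
$$C_{AC}=\max_{P_X}\min\{I(X;Y),H(Y|Z)\}.\tag{1.1}$$
Second, it lets the transmitters of a multiple access channel cooperate. The resulting region of Cover and Leung [8] is optimal for the class of Willems [9], which was extended by Hekstra and Willems [10].

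Tang et al. [11] applied this cooperation to the MAC-WT. Dai and Ma [12] combined the two uses in a hybrid inner bound, where a key rate is added to the cooperative secrecy rate. The Gaussian MAC-WT with secure feedback was later solved in [13]. Other work lets the eavesdropper hear the feedback through noise [14], or studies key agreement with public feedback [15]. To our knowledge, the case in which she chooses when to read the feedback has not been considered.

We study that case here, and ask whether the tapped slots are simply lost. With one transmitter they are. With two transmitters on a deterministic channel of the Willems class, facing taps alone, they are also lost. Thus neither the key nor cooperation recovers them by itself. We show that the combination does. Early slots cannot be protected, so the transmitters use them to learn about each other's messages. They spend this knowledge later to exceed the feedback sum capacity, and the key drawn from the channel noise stops the eavesdropper from profiting by moving her taps to those later slots.

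Section II gives the model and the capacity region. Section III evaluates the sum capacity and gives examples, and Section IV concludes the paper.

## II. Model Description and the Main Result

*Basic notations:* Alphabets are finite and logarithms are binary. We write $X=(X_1,X_2)$, $W=(W_1,W_2)$, $Y_S=(Y_i)_{i\in S}$ and $u^+=\max\{u,0\}$. The binary entropy function is $h_2$.

*Definitions of the model:* The channel is memoryless and, throughout the paper, physically degraded:
$$P(y,z|x)=p(y|x)p(z|y).$$
The messages $W_1,W_2$ are independent and uniform. The input $X_{j,i}$ is a function of $W_j$, the private randomness of transmitter $j$, and $Y^{i-1}$. The receiver estimates $W$ from $Y^n$.

Let $0\le\alpha<1$. Knowing the code, and before the transmission starts, the eavesdropper chooses $S\subseteq\{1,\dots,n\}$ with $|S|\le\alpha n$. She observes $(Z^n,Y_S)$. The other terminals do not know $S$. A rate pair is achievable if there are codes of these rates with vanishing average error probability and
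$$\max_S I(W;Z^n,Y_S)\to0.\tag{2.1}$$
The closure of the set of achievable pairs is $\mathcal C_s(\alpha)$, and its largest sum rate is $C_{sum}(\alpha)$.

The main channel belongs to the *class $\mathcal D$* if there is a variable $V$ which is a function of $(X_1,Y)$, is also a function of $(X_2,Y)$, and satisfies
$$P(v,y|x_1,x_2)=\varphi(v,y,x_1)\,\psi(v,y,x_2)\tag{2.2}$$
for some nonnegative $\varphi,\psi$. Conditions of this type come from [10]. In the Willems class, $X_1$ is a function of $(X_2,Y)$, and we may take $V=X_1$.

A *law* is a distribution $P(q,u)P(x_1|q,u)P(x_2|q,u)P(y,z|x)$. For a law, put
$$a_1=I(X_1;Y|X_2,U,Q),\qquad a_2=I(X_2;Y|X_1,U,Q),$$
$$c=I(X;Y|Q),\qquad k=H(Y|Z,Q).$$
A *schedule* assigns a law to each time $t\in[0,1]$, with finitely many changes. Then $a_1,a_2,c,k$ are step functions of $t$. Define
$$K(t)=\min_S\int_{[0,t]\setminus S}k,$$
where $S$ ranges over sets of measure at most $\alpha$. *Rate functions* for a schedule are step functions $0\le r_j\le a_j$ such that
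$$\int_t^1(r_1+r_2)\le\int_t^1c\quad\text{for all }t,\text{ with equality at }t=0.\tag{2.3}$$
Let $\mathcal R(\alpha)$ be the closure of the set of nonnegative pairs which, for some schedule and rate functions, satisfy for all $t\in[0,1]$
$$\begin{aligned}
R_1&\le K(t)+\int_t^1(c-r_2),\\
R_2&\le K(t)+\int_t^1(c-r_1),\\
R_1+R_2&\le K(t)+\int_t^1c.
\end{aligned}\tag{2.4}$$

**Theorem 1.** For every degraded MAC-WT with tapped feedback, $\mathcal R(\alpha)\subseteq\mathcal C_s(\alpha)$.

*Proof:* The code has three ingredients.

- At time $t$, transmitter $j$ sends fresh data at rate $r_j(t)$, and its partner decodes them from the feedback, as in [8].
- The codebook of each block is selected by all earlier data and all earlier outputs. This provides both the cooperation and the key, without knowledge of $S$.
- Each message is a hash of its transmitter's data.

The details are in Appendix A. ∎

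**Theorem 2.** If the main channel is in $\mathcal D$, then $\mathcal C_s(\alpha)=\mathcal R(\alpha)$. This remains true if the leakage in (2.1) is only required to be $o(n)$.

*Proof:* See Appendix B. ∎

**Remark 1.** Take $\alpha=0$ and a single law with constant $Q$ and $c\le a_1+a_2$. The union of (2.4) over constant rate functions is $R_j\le a_j$, $R_1+R_2\le\min\{I(X;Y),H(Y|Z)\}$. This is the hybrid bound of [12] for that law. Its two sum-rate terms are the constraints at $t=0$ and $t=1$. With taps, the intermediate times matter too.

Call a schedule *feasible* if $\int_0^t(a_1+a_2-c)\ge0$ for all $t$. Its *value* is
$$\sigma=\min_t\Big\{K(t)+\int_t^1c\Big\}.$$

**Lemma 1.** The largest sum rate in $\mathcal R(\alpha)$ is the supremum of the values of feasible schedules.

*Proof:* Condition (2.3) implies feasibility, which gives one direction. Given a feasible schedule, set $r_j=a_j$ until $\int_0^t(a_1+a_2)$ reaches $\int_0^1c$, and $r_j=0$ afterwards. Then (2.3) holds. Let $\sigma_1,\sigma_2\ge0$ be the minima of the first two bounds in (2.4), attained at $t_1,t_2$. By symmetry assume $t_1\le t_2$. Then
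$$\sigma_1+\sigma_2\ge K(t_2)+\int_{t_2}^1c+\int_{t_1}^1(c-r_1-r_2)\ge\sigma.$$
So some pair with sum $\sigma$ satisfies (2.4). ∎

**Theorem 3.** A degraded channel with one transmitter has secrecy capacity $(1-\alpha)C_{AC}$.

*Proof:* Take $X_2$ and $V$ constant, so that Theorem 2 applies. The times $t=\alpha$ and $t=1$, with $S=[0,\alpha]$, give $\sigma\le\min\{\int_\alpha^1c,\int_\alpha^1k\}$. This is at most $(1-\alpha)C_{AC}$, because $I(X;Y)$ and $H(Y|Z)$ are concave in $P_X$. A constant schedule with constant $Q,U$ is feasible and has $K(t)=(t-\alpha)^+k$. Its value is $(1-\alpha)\min\{c,k\}$. ∎

**Remark 2.** For one transmitter and constant $Z$, chosen taps leave $(1-\alpha)\max I(X;Y)$. By (1.1), random taps leave $\max\min\{I(X;Y),(1-\alpha)H(Y)\}$. So the equivalence of chosen and random positions in [2], [3] fails under feedback.

## III. Secrecy Sum Capacity and Examples

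In this section $0<\alpha<1$. Let $C_{co}=\max_{P_X}I(X;Y)$ be the capacity under full cooperation, and define
$$\beta(\gamma)=\max\{a_1+a_2-c:\ \text{laws with }c=\gamma\},\qquad0\le\gamma\le C_{co}.$$
The attainable pairs $(c,a_1+a_2)$ form a compact convex set, by Carathéodory's theorem and mixing through $Q$. So $\beta$ is concave and continuous. Since $a_j\le c$, we have $\beta(0)=0$. The chain rule gives
$$a_1+a_2-c=I(X_1;X_2|Y,U,Q)-I(U;Y|Q).\tag{3.1}$$

Write $\{\gamma:\beta(\gamma)\ge0\}=[0,C_f]$. Every law satisfies
$$\min\{c,a_1+a_2\}\le C_f.\tag{3.2}$$
This is clear if $c\le a_1+a_2$. Otherwise, moving $U$ into $Q$ preserves $a_1+a_2$ and, by (3.1), lowers $c$ to at most $a_1+a_2$. A mixture of the two laws then has $c=a_1+a_2$, which proves (3.2).

Thus $C_f$ is the Cover–Leung sum rate. For a channel in $\mathcal D$ it is the feedback sum capacity without secrecy, as Theorem 2 confirms with $\alpha=0$ and constant $Z$.

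### A. The Optimum Schedule

We say that the main channel has *noise entropy $h$* if $H(Y|X=x)=h$ for every $x$. Additive noise and input-independent erasures of a deterministic output are examples.

**Theorem 4.** Let $Z$ be constant, and let the main channel be in $\mathcal D$ with noise entropy $h$. Then
$$C_{sum}(\alpha)=\max\Big\{\int_\alpha^1c^*:\ \int_0^1\beta(c^*(t))\,dt\ge0\Big\},\tag{3.3}$$
where the maximum is over the staircases
$$c^*(t)=\min\{\gamma_0+h\lfloor t/\alpha\rfloor,\ \gamma_1\},\qquad0\le\gamma_0\le\gamma_1\le C_{co}.$$
Without the assumption of class $\mathcal D$, the right side of (3.3) is still achievable.

*Proof:* We use Lemma 1, noting that $k=c+h$.

*Achievability.* At time $t$, use a law attaining $\beta(c^*(t))$. Since $c^*$ is nondecreasing, $\beta(c^*(t))$ is nonnegative on an initial interval and negative afterwards. Its total integral is nonnegative, so the schedule is feasible. Monotonicity also gives $K(t)=\int_0^{(t-\alpha)^+}(c^*+h)$. Hence $K(t)+\int_t^1c^*$ is nonincreasing up to $t=\alpha$, and afterwards has derivative $c^*(t-\alpha)+h-c^*(t)\ge0$. The value is therefore $\int_\alpha^1c^*$.

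*Converse.* Take a feasible schedule of value $\sigma$. Define $\gamma_0\ge0$ by $\alpha\gamma_0=\int_0^1c-\sigma$, and put $d(t)=\gamma_0+h\lfloor t/\alpha\rfloor$. For $t\ge\alpha$ and any $S\subseteq[0,t]$ of measure $\alpha$, the definition of $\sigma$ gives
$$\int_Sc\le\alpha\gamma_0+h(t-\alpha).\tag{3.4}$$
Write $1=(p+\lambda)\alpha$ with $p$ an integer and $0\le\lambda<1$. Let $I_j=[j\alpha,(j+1)\alpha)\cap[0,1]$ and $e_j=\int_{I_j}(c-d)$.

For $j<p$, taking $S=I_j$ in (3.4) gives $e_j\le0$. Next take $t=1$, and let $S$ consist of $I_p$ and a fraction $1-\lambda$ of each piece of $I_{p-1}$ on which $c$ is constant. This gives $(1-\lambda)e_{p-1}+e_p\le0$, hence $e_{p-1}+e_p\le0$. Therefore
$$\int_0^tc\le\int_0^td\quad\text{if $t=1$ or $t$ is a multiple of }\alpha.\tag{3.5}$$

By (3.5), there is a least $\gamma_1\ge0$ for which $c^*=\min\{d,\gamma_1\}$ has the same integral as $c$. For any $\theta$, the set $A=\{c^*<\theta\}$ is either all of $[0,1]$ or an interval $[0,j\alpha)$ on which $c^*=d$. In both cases,
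$$\int_0^1(\theta-c^*)^+=\int_A(\theta-c^*)\le\int_A(\theta-c)\le\int_0^1(\theta-c)^+.$$
Together with the equality of the integrals, this says that $c$ majorizes $c^*$. Hence $\gamma_1\le\max c\le C_{co}$, and concavity gives $\int\beta(c^*)\ge\int\beta(c)\ge0$. Finally, $c^*$ is the staircase with parameters $\min\{\gamma_0,\gamma_1\}$ and $\gamma_1$, and $\int_\alpha^1c^*\ge\int_0^1c-\alpha\gamma_0=\sigma$. ∎

### B. How Much of the Tapped Time Can Be Recovered

**Theorem 5.** Let $Z$ be constant, and let the main channel be in $\mathcal D$ with noise entropy $h$. Then
$$(1-\alpha)C_f\le C_{sum}(\alpha)\le(1-\alpha/2)C_f.\tag{3.6}$$
The first inequality is strict if and only if all of the following hold:

1. $h>0$;
2. $C_f<C_{co}$;
3. $I(X_1;X_2|Y)>0$ for some independent inputs.

For every $\alpha$, neither constant in (3.6) can be improved.

*Proof:* *Lower bound.* Take $\gamma_0=\gamma_1=C_f$ in Theorem 4.

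*Strictness.* By (3.1), condition 3 holds exactly when $\beta$ is positive somewhere. If $h=0$, every staircase is constant. If condition 3 fails, an admissible staircase has $\beta(c^*)=0$ almost everywhere. In these two cases, and also if $C_f=C_{co}$, we have $c^*\le C_f$ almost everywhere, so equality holds.

If all three conditions hold, then $\beta(C_f)=0$ and $\beta>0$ on $(0,C_f)$. Choose $\gamma_0$ in this interval with $\gamma_0>C_f-h$. For $\gamma_1$ slightly above $C_f$, we have $\gamma_1\le\gamma_0+h$ and $\alpha\beta(\gamma_0)+(1-\alpha)\beta(\gamma_1)\ge0$. This staircase achieves $(1-\alpha)\gamma_1>(1-\alpha)C_f$.

*Upper bound.* For a feasible schedule, put $u=\int_0^\alpha c$, $w=\int_\alpha^1c$ and $s=\int_\alpha^1(a_1+a_2)$. Its value is at most $w$. Mixing its laws over $[0,1]$ and using feasibility gives
$$u+w\le C_f.$$
Feasibility and $a_1+a_2-c\le c$ also give $w\le s+u$. Applying (3.2) to the mixture over $[\alpha,1]$, we obtain
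$$w\le\min\{w,s\}+u\le(1-\alpha)C_f+u.$$
Adding the two displays gives $2w\le(2-\alpha)C_f$.

*Sharpness.* The lower constant is attained whenever $h=0$. For the upper constant, let $X_j=(G_j,D_j)$, where $G_j$ has $m$ bits and $D_j$ has $m^2$ bits. Let
$$Y=(G_1\oplus G_2,\ \Pi,\ \Xi).$$
Here $\Xi$ consists of $m^2$ independent fair noise bits, and $\Pi$ is the transcript of the usual bit-by-bit equality test. That is, $\Pi$ is the shortest prefix of $D_1$ that is not a prefix of $D_2$, or $(\text{“equal”},D_1)$ if $D_1=D_2$. Each value of $\Pi$ corresponds to a product set of inputs. So the channel is in $\mathcal D$ with $V=G_1$, and $h=m^2$.

For independent inputs, let $p_j(b)$ be the probability that $D_j$ begins with the string $b$. A mismatch value $b$ of $\Pi$ has probability $p_1(b)p_2(b')$, where $b'$ is $b$ with its last bit flipped. By Cauchy–Schwarz, the square roots of these probabilities sum to at most $1$ for each length of $b$. The same holds for the “equal” values. Jensen's inequality now gives
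$$H(\Pi)\le2\log\sum_\pi\sqrt{P(\pi)}\le2\log(m^2+1).$$
Thus every law has $a_j\le m+2\log(m^2+1)$, and $C_f\le2m+4\log(m^2+1)$.

Now take $G_1,G_2$ independent and uniform. If $D_1=D_2$ is constant, then $(c,a_1+a_2)=(m,2m)$. If $D_1=D_2=U$ is uniform, the pair is $(m+m^2,2m)$. So $\beta(\gamma)\ge2m-\gamma$ on $[m,m+m^2]$. For $m\ge1/(1-\alpha)$, the staircase with $\gamma_0=m$ and $\gamma_1=m+m/(1-\alpha)$ is admissible, and it achieves $(2-\alpha)m$. Hence $C_{sum}(\alpha)/C_f\to1-\alpha/2$ as $m\to\infty$. ∎

**Remark 3.** The noise $\Xi$ in this example is independent of everything else. Deleting it leaves $C_f$ unchanged, but lowers the secrecy sum capacity to $(1-\alpha)C_f$. For one transmitter with constant $Z$, such noise has no effect, by Theorem 3.

### C. Adder Examples

Theorem 3, applied to a merged transmitter, gives $C_{sum}(\alpha)\le(1-\alpha)C_{co}$ for every main channel. Let $Z$ be constant and let the noise entropy be $h$. By Theorem 4, separate transmitters attain this bound if
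$$\alpha\beta(\gamma_0)+(1-\alpha)\beta(C_{co})\ge0\quad\text{for some }\gamma_0\ge C_{co}-h.\tag{3.7}$$
In class $\mathcal D$, condition (3.7) is also necessary.

*The erased binary adder.* Let $Y=X_1+X_2$ with binary inputs, erased with probability $\epsilon$, and put $\bar\epsilon=1-\epsilon$. The channel is in $\mathcal D$: take $V=X_1$ when $Y$ is not erased, and $V$ constant otherwise. Here $h=h_2(\epsilon)$, $C_{co}=\bar\epsilon\log3$, and $C_f\approx1.5823\,\bar\epsilon$ [8], [9].

For independent inputs, the inequality $h_2(s)\le2\sqrt{s(1-s)}$ gives
$$I(X_1;X_2|Y)\le2\bar\epsilon\sqrt{P_X(0,1)P_X(1,0)}\le\bar\epsilon/2.$$
Uniform inputs give equality. So $\beta$ has maximum $\bar\epsilon/2$, attained at $\gamma=3\bar\epsilon/2$.

If $c=C_{co}$, then $X_1+X_2$ is uniform. Swapping the users at random, with the coin included in $U$, preserves $a_1+a_2=\bar\epsilon H(X|U,Q)$ and makes $X$ a doubly symmetric binary source with crossover probability $1/3$. By Wyner's common-information formula [17], the largest conditional entropy of this source, given a variable that makes its components independent, is $2h_2(p^*)$ with $2p^*(1-p^*)=1/3$. Thus
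$$\beta(C_{co})=-\bar\epsilon\delta,\qquad\delta=\log3-2h_2(p^*)\approx0.0969.$$

For $0.011\le\epsilon<1$ we have $h\ge\bar\epsilon(\log3-3/2)$, so $\gamma_0=3\bar\epsilon/2$ is allowed in (3.7). For these $\epsilon$,
$$C_{sum}(\alpha)=(1-\alpha)\bar\epsilon\log3\quad\Longleftrightarrow\quad\alpha\ge\frac{2\delta}{1+2\delta}\approx0.1624.$$
For $\epsilon=0$, Theorem 5 gives $(1-\alpha)C_f$, which is below the cooperative value for every $\alpha$.

*The noisy binary adder.* Let $Y=X_1+X_2+\Xi$ with $\Xi$ a fair bit. Then $h=C_{co}=1$ and $\beta(1)\ge-1$. Independent uniform inputs have $a_1+a_2-c=\frac34\log3-1$. The sufficiency of (3.7) does not require class $\mathcal D$, so $C_{sum}(\alpha)=1-\alpha$ for all $\alpha\ge4/(3\log3)\approx0.8412$.

## IV. Conclusions

We determined the secrecy capacity region of the degraded MAC-WT with tapped feedback for main channels in $\mathcal D$. One transmitter loses exactly the tapped fraction of its secrecy capacity. With constant noise entropy and an eavesdropper who has only her taps, two transmitters can recover a share of the corresponding loss that approaches, but cannot exceed, one half. Doing so requires both cooperation and channel noise. Non-degraded observations, and taps chosen adaptively during the transmission, are not covered by our results.

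## Appendix A: Proof of Theorem 1

Fix a schedule, rate functions and a pair satisfying (2.4). We may assume $C_{co}>0$, since otherwise the pair is $(0,0)$.

We use $B$ main blocks of length $N\ge B$ and put $n=BN$. The constants in $O(N)$ do not depend on $B$, $N$ or $S$. A quantity is *negligible* if, for fixed $B$, it decays exponentially in $N$, uniformly in $S$. A subscript $J\subseteq\{1,2\}$ on a rate or a length denotes the sum over $j\in J$.

*Construction of the code-books:* Block $b\le B$ uses the law $P_b$ scheduled at time $b/B$, with parameters $a_{j,b},c_b,k_b$. In this block, transmitter $j$ sends an index $M_{j,b}$ of
$$\ell_{j,b}=\lfloor N(r_j(b/B)-2/B)^+\rfloor$$
bits. We append $B_0$ blocks with $\ell_{j,b}=0$, constant $Q$, and $U=X$ distributed so that $c_b=C_{co}$. The constant $B_0$ is chosen below, and we take $B\ge B_0$. Put $B'=B+B_0$, and let $\mathcal I_b$ be the set of slots of block $b$.

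Draw the $Q_i$ independently from the laws of their blocks. A *history* for block $b$ is a value of all indices and all outputs of the earlier blocks. For each block and each history, independently draw a sub-codebook. It consists of one sequence $u^N$ drawn from $\prod P_b(u|Q_i)$ and, for each $j$, of $2^{\ell_{j,b}}$ sequences drawn from $\prod P_b(x_j|Q_i,u_i)$. Let $\mathcal B$ denote all the sub-codebooks together with the $Q_i$.

Let $M_j=(M_{j,1},\dots,M_{j,B})$. The message $W_j$ has $L_j$ bits, with $L_j$ chosen below. Independently for $j=1,2$, draw a map $\Phi_j$ from values of $M_j$ to messages, uniformly among the maps whose fibres have equal size.

*Encoding scheme:* Transmitter $j$ chooses $M_j$ uniformly in $\Phi_j^{-1}(W_j)$. Thus $(M_1,M_2)$ is uniform and independent of $(\mathcal B,\Phi)$. In each block, each transmitter sends the codeword of its index from the sub-codebook of the current history. It then decodes its partner's index from the feedback.

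Either $\ell_{j,b}=0$ or $\ell_{j,b}\le N(a_{j,b}-2/B)$. So, by the random coding theorem with side information at the decoder, these decodings fail with negligible probability. We therefore analyze the ideal system in which both transmitters use the true history. Its total variation distance from the real system is negligible. In the ideal system, averaged over $\mathcal B$, the tuples $(Q_i,X_i,Y_i,Z_i)$ are independent and follow the laws of their blocks.

*Decoding scheme for the receiver:* A *path* is a triple $(m_1,m_2,y^{B'N})$. Through $\mathcal B$ it determines inputs $x_i$. Let $\Theta$ be the true path. Fix a set $S$ with $|S|\le\alpha n+(B_0+1)N$, and put $\kappa_b=|\mathcal I_b\setminus S|\,k_b$. Consider the tests
$$\sum_{i\in\mathcal I_b}\log\frac{p(y_i|x_i)}{P_b(y_i|Q_i)}\ge Nc_b-N/B,\tag{A1}$$
$$-\sum_{i\in\mathcal I_b\setminus S}\log P_b(y_i|Z_i,Q_i)\le\kappa_b+N/B.\tag{A2}$$
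A test fails if one of its probabilities is zero. By Hoeffding's inequality, outside an event of negligible probability, all these sums for $\Theta$ are within $N/B$ of their means $Nc_b$ and $\kappa_b$.

Condition on the $Q_i$, on $\Theta$, on the $Z_i$, and on the sub-codebooks visited by $\Theta$. The other sub-codebooks remain independent with their original distributions. A path that first departs from $\Theta$ in block $b$ uses such a sub-codebook in every block $b'>b$. There, the product of the likelihood ratios in (A1) has mean at most one. So the path passes (A1) in all these blocks with probability at most
$$2^{-\sum_{b'>b}(Nc_{b'}-N/B)}.\tag{A3}$$

The receiver looks for the unique $(m_1,m_2)$ whose path, with the received outputs, passes (A1) in every block. It then applies $\Phi_1,\Phi_2$. At most $2^{\sum_{b'\ge b}(\ell_{1,b'}+\ell_{2,b'})}$ wrong pairs first depart in block $b\le B$. By (2.3) and (A3), the expected number of them that pass is at most
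$$2^{\Gamma_0N-B_0N(C_{co}-1/B)},$$
where $\Gamma_0$ does not depend on $B$ or $B_0$. Choosing $B_0C_{co}\ge\Gamma_0+2$ makes the error probability negligible.

*Equivocation analysis (1): the indices.* Let $E=(\mathcal B,Z^{B'N},Y_S)$, and let $J$ be nonempty. List all paths that have $m_J=M_J$ and $y_S=Y_S$ and pass both tests in every block. This list is a function of $(E,M_J)$.

In block $b$, at most $2^{\kappa_b+N/B}$ output sequences agree with $Y_S$ and pass (A2). A path has $2^{O(N)}$ possibilities in its first block of departure from $\Theta$. Summing over that block and using (A3), we find that the expected size of the list is at most $2^{\Lambda_J+O(N)}$, where
$$\Lambda_J=\max_{0\le b\le B'}\sum_{b'>b}(\ell_{J^c,b'}+\kappa_{b'}-Nc_{b'}).$$
By Markov's inequality, a bound of the same form holds for the size itself, except with probability $2^{-N}$. In a list of size at most $\Delta$, the paths of conditional probability below $2^{-N}/\Delta$ have total probability at most $2^{-N}$. The list contains $\Theta$ except with negligible probability. Hence, except with negligible probability,
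$$P(\Theta|E,M_J)\ge2^{-\Lambda_J-O(N)}.\tag{A4}$$

Next consider the probability distribution
$$\pi(z,y_S)=\prod_b\ \prod_{i\in\mathcal I_b\cap S}P_b(y_i,z_i|Q_i)\prod_{i\in\mathcal I_b\setminus S}P_b(z_i|Q_i).$$
Except with probability $2^{-N}$, the eavesdropper's observation has probability at least $2^{-N}\pi$ given $\mathcal B$. Bayes' rule and degradedness then give
$$P(\Theta|E)\le2^{N-\sum_b(\ell_{1,b}+\ell_{2,b})}\prod_b\ \prod_{i\in\mathcal I_b}\frac{p(Y_i|X_i)}{P_b(Y_i|Q_i)}\prod_{i\in\mathcal I_b\setminus S}P_b(Y_i|Z_i,Q_i).$$
The equality in (2.3) gives $\sum_b(\ell_{1,b}+\ell_{2,b})=N\sum_bc_b+O(N)$. So, except with negligible probability,
$$P(\Theta|E)\le2^{-\sum_b\kappa_b+O(N)}.\tag{A5}$$

Since $P(M_J|E)=P(\Theta|E)/P(\Theta|E,M_J)$, the bounds (A4) and (A5) yield
$$-\log P(M_J|E)\ge\min_b\Big\{\sum_{b'\le b}\kappa_{b'}+\sum_{b'>b}(Nc_{b'}-\ell_{J^c,b'})\Big\}-O(N).$$
With $t=\min\{b/B,1\}$, the first sum is at least $nK(t)-O(N)$, and the second is $n\int_t^1(c-r_{J^c})+O(N)$. By (2.4), there is a constant $\Gamma\ge0$ such that, except with negligible probability,
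$$P(M_J|E)\le2^{-nR_J+\Gamma N}\quad\text{for all nonempty }J.\tag{A6}$$

*Equivocation analysis (2): the messages.* We use the collision argument of privacy amplification [18]; see [5] for two-source binning against chosen taps. Set $L_j=\lfloor(nR_j-(\Gamma+1)N)^+\rfloor$. At $t=0$, (2.4) gives $R_j\le\int_0^1r_j$. So, after enlarging $\Gamma$, we have $L_j\le\sum_b\ell_{j,b}$, as the construction requires. Omit from this step any user with $L_j=0$, and put $L=L_1+L_2$.

Fix a value $e$ of $E$. Let $\mu$ be the restriction of $P(m|e)$ to those $m$ with $P(m_J|e)\le2^{-L_J-N}$ for all nonempty $J$. Let $|\mu|$ be its mass and $\mu_\Phi$ its image under $\Phi$. Two values of $m$ that agree exactly in the coordinates $J$ collide under $\Phi$ with probability at most $2^{L_J-L}$. Therefore
$$2^L\,\mathbb E\sum_w\mu_\Phi(w)^2\le|\mu|^2+3\cdot2^{-N}.$$
By Cauchy–Schwarz, the expected $\ell_1$ distance between $\mu_\Phi$ and the uniform measure of mass $|\mu|$ is at most $(3\cdot2^{-N})^{1/2}$. By (A6), the mean of $1-|\mu|$ is negligible.

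Thus $W$ is within negligible total variation of being uniform and independent of $(E,\Phi)$. The same holds in the real system. Since $L=O(n)$, continuity of entropy shows that $I(W;Z^{B'N},Y_S|\mathcal B,\Phi)$ is negligible.

*One code for all $S$:* We apply Ahlswede's elimination technique [19]. Draw $N^4$ independent copies of $(\mathcal B,\Phi)$. For each $S$, the leakage of a copy lies in $[0,L]$. By Hoeffding's inequality, the average leakage exceeds its mean by a fixed $\varepsilon>0$ with probability $e^{-\Omega(N^2)}$. There are at most $2^{B'N}$ sets $S$. So for large $N$, some family of $N^4$ codes has average error probability at most $2\varepsilon$, and average leakage at most $2\varepsilon$ for every $S$.

Since $C_{co}>0$, one transmitter can signal at a positive rate while the other holds a suitable fixed input. It sends a uniform code index in a preamble of $\lceil\sqrt N\rceil$ slots, with error probability $2^{-\Omega(\sqrt N)}$. All terminals use the receiver's estimate of the index, which they know through the feedback. Even if the whole preamble is revealed to the eavesdropper, the error and the leakage exceed the above averages by only $o(1)$.

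The total length is at most $n+(B_0+1)N$, so every permitted tap set has been covered. The rates are at least $R_j-O(1/B)$. Letting $N\to\infty$, then $\varepsilon\to0$ and $B\to\infty$, completes the proof. ∎

## Appendix B: Proof of Theorem 2

Take codes of length $n$ and rates $R_1,R_2$, with vanishing error probability and leakage $o(n)$. Let $\Omega_j$ consist of $W_j$ and the private randomness of transmitter $j$, and put $T_i=(V_i,Y_i)$.

*The schedule:* By (2.2), the likelihood of $T^i$ is a function of $\Omega_1$ times a function of $\Omega_2$. So $\Omega_1$ and $\Omega_2$ are independent given $T^i$, as in [9], [10]. Consequently $Q_i=Y^{i-1}$ and $U_i=V^{i-1}$ define a law for slot $i$, with parameters $a_{j,i},c_i,k_i$.

The inputs $X_{1,i},X_{2,i}$ are independent both given $T^{i-1}$ and given $T^i$. Also, $V_i$ is determined by $Y_i$ and either input. Hence
$$I(X_i;T_i|T^{i-1})=a_{1,i}+a_{2,i},\qquad I(W_1;T_i|T^{i-1})\le I(\Omega_1;T_i|\Omega_2,T^{i-1})\le a_{1,i}.$$
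Since $H(T_i|X_i)=H(Y_i|X_i)$, the first identity gives
$$H(V^\tau|Y^\tau)=H(T^\tau)-H(Y^\tau)=\sum_{i\le\tau}(a_{1,i}+a_{2,i}-c_i).\tag{B1}$$
This is a dependence balance [10], kept at every time $\tau$. A similar account of hidden correlation is used for repeated games in [16].

*The rate bounds:* Fix $S$ and $0\le\tau\le t\le n$. Let $E_\tau$ be the eavesdropper's observation up to time $\tau$. By degradedness, it is obtained from $Y^\tau$ using independent noise. The chain rule gives
$$H(Y^\tau|E_\tau)\le\sum_{i\le\tau,\ i\notin S}k_i,\qquad I(W;Y^n|Y^t,E_\tau)\le\sum_{i>t}c_i.$$
By secrecy and Fano's inequality,
$$n(R_1+R_2)-o(n)\le I(W;Y^n|E_\tau)\le H(Y^\tau|E_\tau)+\sum_{i>\tau}c_i,$$
and
$$\begin{aligned}
nR_1-o(n)&\le I(W_1;T^t|E_\tau)+\sum_{i>t}c_i\\
&\le H(Y^\tau|E_\tau)+H(V^\tau|Y^\tau)+\sum_{\tau<i\le t}a_{1,i}+\sum_{i>t}c_i.
\end{aligned}$$

Place the $n$ laws on consecutive intervals of length $1/n$, and write $\bar f(t)=\int_0^tf$. Minimize over $S$. Passing to real times and measurable tap sets changes the two rate bounds by $O(1/n)$. By (B1) and linear interpolation,
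$$\bar c(t)\le\bar a_1(t)+\bar a_2(t).\tag{B2}$$
After replacing each $R_j$ by $(R_j-o(1))^+$, we also have, for all $0\le\tau\le t\le1$,
$$R_1+R_2\le K(\tau)+\bar c(1)-\bar c(\tau),\tag{B3}$$
$$R_1\le K(\tau)+\bar a_1(t)+\bar a_2(\tau)-\bar c(\tau)+\bar c(1)-\bar c(t).\tag{B4}$$
The replacement is valid because the right sides are nonnegative. The same bounds hold with the users exchanged.

*The rate functions:* Define
$$\lambda_1=\max_\tau\{\bar c(\tau)-\bar a_2(\tau)+(R_1-K(\tau))^+\},$$
and define $\lambda_2$ symmetrically. Taking $\tau=0$ shows that $\lambda_j\ge0$. By (B2), and by (B4) with $t=1$, we have $\lambda_j\le\bar a_j(1)$.

We claim that $\lambda_1+\lambda_2\le\bar c(1)$. Let the maxima be attained at $\tau_1,\tau_2$, and by symmetry assume $\tau_1\le\tau_2$. With $e_j=(R_j-K(\tau_j))^+$,
$$\lambda_1+\lambda_2=\big[\bar c(\tau_1)-\bar a_2(\tau_1)-\bar a_1(\tau_2)\big]+\bar c(\tau_2)+e_1+e_2.$$
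The bracket is nonpositive by (B2). There are three cases.

- If $e_1=e_2=0$, the claim is immediate.
- If $e_2>0$, it follows from $e_1\le R_1$ and (B3) at $\tau_2$.
- If $e_1>0=e_2$, it is (B4) at $(\tau_1,\tau_2)$.

By the claim and (B2), we can choose $\rho_j\in[\lambda_j,\bar a_j(1)]$ with $\rho_1+\rho_2=\bar c(1)$. Set $r_j=a_j$ until $\bar a_j$ reaches $\rho_j$, and $r_j=0$ afterwards. Then $\bar r_j=\min\{\bar a_j,\rho_j\}$. Each of
$$\bar a_1(t)+\bar a_2(t),\qquad\rho_1+\bar a_2(t),\qquad\bar a_1(t)+\rho_2,\qquad\rho_1+\rho_2$$
is at least $\bar c(t)$. So $\bar r_1+\bar r_2\ge\bar c$, with equality at $t=1$, which is (2.3).

The first bound in (2.4) now reads
$$R_1\le K(t)+\rho_1+\bar r_2(t)-\bar c(t).$$
If $\bar r_2(t)=\bar a_2(t)$, it follows from $\rho_1\ge\lambda_1$. If $\bar r_2(t)=\rho_2$, it follows from (B3). The second bound is symmetric, and the third is (B3). Letting $n\to\infty$ shows that every achievable pair lies in $\mathcal R(\alpha)$. Together with Theorem 1, this proves Theorem 2. ∎
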